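# Adaptive Control of Markov Jump Systems: A Short Proof of the $\sqrt T$ Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for an unknown Markov jump linear system (MJS) must learn while the dynamics switch, and it can rely only on mean-square stability. Sattar, Du, Ataee Tarzanagh, Balzano, Ozay and Oymak proved that episodic certainty equivalent control nevertheless has regret $\mathcal O(\sqrt T\log T)$ with high probability. We give a short proof of this theorem, and of the identification bound behind it, from textbook facts alone. One Gaussian integral controls the least-squares error, with no lower bound on the eigenvalues of the empirical covariance. An invariant order interval controls the coupled Riccati equations, with no linearization. Completing the square then gives both the stability of the learned controller and its regret.

## 1 Introduction

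Adaptive linear quadratic regulation (LQR) is a basic test case for learning in feedback. Markov jump systems add abrupt changes to it: a finite Markov chain selects which of several linear systems is active. The natural notion of stability is then stability in mean square. It permits unstable modes, so the state can have heavy tails.

Sattar et al. [1] showed that $\sqrt T$ regret is still attainable. Their proof imports a small-ball theorem for least squares [3], an estimation bound for Markov matrices [4], and a perturbation theory for coupled Riccati equations [2]. It connects these through a covariance recursion in dimension $sn^2$, where $s$ is the number of modes and $n$ is the state dimension.

**Contributions:** We prove the main theorem of [1] for the same algorithm, without the three imported results and without the recursion.

- **System identification:** We combine two scalar exponential bounds by Cauchy–Schwarz and integrate. This bounds the least-squares error directly (Lemma 2).
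- **Riccati perturbation:** The estimated Riccati map preserves the interval between $(1-\eta)P^\star$ and $(1+\eta)P^\star$. This gives solvability and a dimension-free error bound together (Lemma 4).
- **$\mathcal O(\sqrt T\log T)$ regret:** The regret of an epoch telescopes, and one scalar recursion links the epochs (Theorem 2).

Section 6 compares our statement with the original term by term. The appendices contain the complete proofs.

## 2 Related Work

Table 1 shows what replaces each part of the original argument.

• **Sample Complexity of System Identification:** The usual analysis bounds a self-normalized martingale and, separately, the smallest eigenvalue of the empirical covariance. The shortest version we know is Ziemann's [7]. It obtains the eigenvalue bound from a Laplace transform, a fine net and an upper tail bound, and then invokes the method of mixtures [8, 9]. Both of our scalar bounds come from these works. Our contribution is to merge them before integrating, which removes the eigenvalue step.

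Using the square root of a likelihood ratio to avoid lower tails is an idea from [10, 11]. The result in [11] is a bound in expectation over a restricted model class. Smoothing in place of a net appears in [12], and Lemma 3(b) is an elementary relative of Pinelis's inequality [13]. Recent work on nonlinear switched systems [14] assumes independent switching and an exponential drift condition.

• **Riccati Perturbation:** For a single mode there are operator-theoretic [15], differential [16] and frequency-domain [17] proofs. The coupled case is treated in [2] by the first method, at the cost of a factor $\sqrt{ns}$. Order preservation is a well-known property of Riccati maps [18], and multiplicative comparisons of value matrices have been used to study policy iteration [19]. We combine order preservation with the classical iteration between a subsolution and a supersolution [20]. Stating bounds through $\|P^\star\|$ and using one Lyapunov function for all nearby controllers follows [16].

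• **Learning-based Control and Regret Analysis:** Completing the square is classical [21], and decomposing regret into deviations from the optimal input is standard [22]. For MJSs, Sayedana et al. [23] prove an almost sure regret rate relative to a subset of the sample space. That result does not give the finite-time guarantee considered here.

**Table 1: Comparison of the proofs.**

| Step | In [1] | Here |
|---|---|---|
| Least squares | Small-ball condition and the theorem of [3] | One integral |
| Mode statistics | Subsampling, Freedman's inequality and [4] | Two Chernoff bounds |
| Riccati perturbation | Imported from [2] | An order interval |
| Stability of the learned gain | Imported from [2] | Identity (3.4) |
| Regret of an epoch | Covariance expansion and [2] | Identity (3.4) |
| Joining the epochs | Four propositions on four families of events | One recursion and a union bound |

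## 3 Preliminaries and Problem Setup

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a tuple $X=(X_1,\dots,X_s)$, we set $\|X\|=\max_i\|X_i\|$ and read $\preceq$ mode by mode.

### 3.1 Markov Jump Linear Systems

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^p$ satisfy
$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_w^2I_n).\tag{3.1}$$
The mode $\omega_t\in\{1,\dots,s\}$ is a Markov chain with transition matrix $\mathbf T$. The chain, the noise and $x_0$ are independent. States and modes are observed. Put $\varphi_i(X)=\sum_j\mathbf T_{ij}X_j$.

A gain $K$ has closed-loop matrices $L_i=A_i+B_iK_i$. It is mean-square stabilizing if and only if some $U\succeq0$ satisfies
$$L_i^\top\varphi_i(U)L_i\preceq U_i-I\qquad\text{for all }i\tag{3.2}$$
[5, Theorem 3.9]. We call such a $U$ a *certificate* for $K$.

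### 3.2 System Identification

The task is to estimate $(A,B,\mathbf T)$ from one trajectory. We assume throughout that the chain is ergodic, with stationary law $\pi$ and $\pi_{\min}=\min_i\pi_i\le1/s$.

Let $\mathrm{tv}(t)=\max_i\frac12\|(\mathbf T^t)_{i,:}-\pi\|_1$. Let $t_{\rm MC}$ be the first $t\ge1$ with $\mathrm{tv}(t)\le1/4$, and $t_*$ the first with $\mathrm{tv}(t)\le\pi_{\min}/2$. The function $\mathrm{tv}$ is nonincreasing and $\mathrm{tv}(kt_{\rm MC})\le2^{-k}$ [6, Chapter 4]. Hence
$$\sum_{t\ge0}\mathrm{tv}(t)\le2t_{\rm MC},\qquad t_*\le 2t_{\rm MC}/\pi_{\min}.\tag{3.3}$$

### 3.3 Adaptive Quadratic Control

The cost at time $t$ is $c_t^\circ=x_t^\top Q_{\omega_t}x_t+u_t^\top R_{\omega_t}u_t$, where $Q$ and $R$ are known.

**Assumption 1.** The chain is ergodic, a stabilizing gain exists, and $Q,R\succ0$.

For $X\succeq0$, define $G(X)$ and the Riccati map $\mathcal R(X)$ by
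$$G_i(X)=\begin{bmatrix}Q_i&0\\0&R_i\end{bmatrix}+[A_i\ B_i]^\top\varphi_i(X)[A_i\ B_i],\qquad x^\top\mathcal R_i(X)x=\min_u\begin{bmatrix}x\\u\end{bmatrix}^\top G_i(X)\begin{bmatrix}x\\u\end{bmatrix}.$$
Both maps are continuous and order preserving. In block notation the minimizer is $u=-(G_i^{uu})^{-1}G_i^{ux}x$, which defines the *gain of $X$*. The coupled Riccati equations read $P=\mathcal R(P)$.

We use the textbook solution of the problem with known parameters [5, Chapter 4 and Appendix A]. Under Assumption 1 there is a unique solution $P^\star\succeq0$, its gain $K^\star$ is stabilizing, and the optimal average cost is $J^\star=\sigma_w^2\sum_i\pi_i\operatorname{tr}P_i^\star$.

Write $G^\star=G(P^\star)$ and $H_i=R_i+B_i^\top\varphi_i(P^\star)B_i$. Completing the square gives
$$\begin{bmatrix}x\\u\end{bmatrix}^\top G_i^\star\begin{bmatrix}x\\u\end{bmatrix}=x^\top P_i^\star x+(u-K_i^\star x)^\top H_i(u-K_i^\star x).\tag{3.4}$$

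## 4 System Identification for MJS

**Algorithm 1 (MJS-SYSID, from [1]).**

1. Apply $u_t=K_{\omega_t}x_t+z_t$ for $0\le t<T$, with independent $z_t\sim\mathcal N(0,\sigma_z^2I_p)$. Let $S_i=\{t<T:\omega_t=i\}$.
2. Let $(\hat L_i,\hat B_i)$ minimize $\sum_{t\in S_i}|x_{t+1}-\hat L_ix_t-\hat B_iz_t|^2$, and set $\hat A_i=\hat L_i-\hat B_iK_i$.
3. Let $\hat{\mathbf T}_{ij}$ be the fraction of $t\in S_i$ with $\omega_{t+1}=j$.

**Theorem 1 (Identification).** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2]$, and let $M\ge1$ satisfy $\mathbb E|x_t|^2\le M\sigma_w^2$ for $t<T$. Put $\ell=\log(MT/\delta)$, and suppose that*
$$\pi_{\min}T\ge C_0\big((n+p)\ell+t_*\log(s/\delta)\big).\tag{4.1}$$
*Then, with probability at least $1-\delta$, for all $i$,*
$$\max\Big\{\frac{\sigma_z\|\hat A_i-A_i\|}{\sigma_z+\|K\|\sigma_w},\ \frac{\sigma_z\|\hat B_i-B_i\|}{\sigma_w}\Big\}\le C_0\sqrt{\frac{(n+p)\ell}{\pi_{\min}T}},\qquad|\hat{\mathbf T}_{i,:}-\mathbf T_{i,:}|\le C_0\sqrt{\frac{\log(s/\delta)}{\pi_{\min}T}}.$$

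For a stabilizing $K$, Lemma 1 supplies an $M$ independent of $T$. Summing the squared row errors gives $\|\hat{\mathbf T}-\mathbf T\|\le C_0\pi_{\min}^{-1}\sqrt{\log(s/\delta)/T}$. We thus recover [1, Theorem 1].

**Proof sketch.** Given the mode sequence, each regressor has a fresh standard Gaussian component. Lemma 2 then bounds the error by the log-determinant of the Gram matrix. Because the size of the state enters only through a logarithm, Markov's inequality is enough to control it. The proof is in Appendix B.

## 5 Adaptive Control for MJS-LQR

**Algorithm 2 (Adaptive MJS-LQR, from [1]).** The inputs are a stabilizing gain $K^{(0)}$, an integer $T_0$ and a ratio $\gamma>1$. For $q=0,1,2,\dots$:

1. Set $T_q=\lfloor T_0\gamma^q\rfloor$ and $\sigma_{z,q}^2=\sigma_w^2/\sqrt{T_q}$.
2. From the current state and mode, run Algorithm 1 for $T_q$ steps with $K^{(q)}$ and $\sigma_{z,q}$.
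3. Let $K^{(q+1)}$ be the gain of the positive semidefinite solution of the estimated Riccati equations.

Any convention may be used when an estimate or a solution is undefined. This does not happen on the event in Theorem 2.

### 5.1 Regret Analysis

Let $\mathcal F_{q-1}$ be the history up to the start of epoch $q$, including its initial state and mode. For $t$ in epoch $q$, put $c_t=\mathbb E[c_t^\circ\mid\mathcal F_{q-1}]$. Define
$$\mathrm{Regret}(T)=\sum_{t=T_0}^{T-1}(c_t-J^\star).$$
As in [1], epoch $0$ is omitted because its contribution does not grow with $T$.

Fix $\beta\ge1$ that bounds the norms of $A$, $B$, $R$, $R^{-1}$, $Q^{-1}$, $P^\star$, $K^{(0)}$ and one certificate for $K^{(0)}$. Let $y_t$ be the state under the optimal feedback $K^\star$, started from $y_0=0$. Set
$$\kappa=\sup_{t,\,\omega_0}\frac{\|\mathbb E\,y_ty_t^\top\|}{\sigma_w^2}\ge1,\qquad\nu=\min\{n,\ sp\kappa\}.$$

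**Theorem 2 (Sub-linear regret).** *Let Assumption 1 hold, let $x_0=0$, and let $\delta\in(0,1)$. There is a constant $C$, depending only on $\beta$ and $\gamma$, with the following property. If*
$$\sqrt{T_0}\ \ge\ C\,\frac{(n+p)\log(T_0/\delta)+t_{\rm MC}}{\pi_{\min}},\tag{5.1}$$
*then with probability at least $1-\delta$, simultaneously for all $T>T_0$, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le C\sigma_w^2\left(\frac{\nu(n+p)}{\pi_{\min}}\log(T/\delta)\sqrt T+\frac{n\log^2T}{\delta}\right).\tag{5.2}$$
*The regret of epoch $0$ is at most $Cn\sigma_w^2T_0$.*

**Proof sketch.** Theorem 1 and Lemma 4 make $\|K^{(q+1)}-K^\star\|^2$ of order $T_q^{-1/2}\log T_q$. By (3.4), each step pays this amount and the exploration variance. Each epoch also pays the squared norm of its initial state. These norms have bounded means, so one use of Markov's inequality controls them all. The proof is in Appendix C.

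## 6 Discussion

The bound in [1, Theorem 2] is
$$\hat{\mathcal O}\Big(\frac{sp(n+p)\sigma_w^2}{\pi_{\min}(1-\varrho\vee\rho^\star)}\log(T)\sqrt T\Big)+\mathcal O\Big(\frac{\sqrt{ns}\log^3T}{\delta}\Big),$$
with $\varrho,\rho^\star\in[0,1)$. There, $\mathcal O$ absorbs system constants [1, Appendix C.3], and $\hat{\mathcal O}$ also absorbs factors up to $\log^2(1/\delta)$. Theorem 2 implies this statement, as we now check.

**The leading term.** Use $\nu\le sp\kappa$. In the notation of [1], the system constant $\kappa$ is at most $\sqrt{ns}\,\tau(\tilde L^\star)/(1-\rho^\star)$, by their Lemma 2. This factor is already part of their constant $C_K^J$ and is absorbed in their bound. Their bound absorbs a further factor $ns$ from Riccati perturbation, which does not arise here.

**The second term.** Their bound absorbs a constant $\bar x_0^2\ge n\sigma_w^2$. Ours is therefore smaller by at least a factor of order $\sqrt{ns}\log T$.

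**The initial epoch.** The abbreviated statement in [1] displays the first power of $t_{\rm MC}(n+p)/\pi_{\min}$. The complete statement, which is the one proved there, has squares [1, Theorem 10 and Table 3]. Among other conditions, it requires $T_0$ to exceed multiples of
$$\frac{(n+p)^2\log(1/\delta)\log^2T_0}{\pi_{\min}^2}\qquad\text{and}\qquad\frac{t_{\rm MC}^2\log^2(s/\delta)}{\pi_{\min}^2}.$$
Condition (5.1) has the same polynomial factors. It has $\log^2(T_0/\delta)$ in the first expression and no logarithm in the second, a difference that $\hat{\mathcal O}$ absorbs. For a fixed system, (5.1) holds once $T_0$ exceeds a constant multiple of $\log^2(e/\delta)$.

## 7 Conclusions

Mean-square stability enters our proof only through one second-moment estimate, so the heavy tails of the state need no separate treatment. The two main shortcuts use hypotheses already present in [1]: Gaussian noise in Lemma 2, and $Q,R\succ0$ in Lemma 4. We have not revisited the additional results of [1] on uniform stability and known input matrices.

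## References

[1] Y. Sattar, Z. Du, D. Ataee Tarzanagh, L. Balzano, N. Ozay, S. Oymak. Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds. arXiv:2111.07018.

[2] Z. Du, Y. Sattar, D. Ataee Tarzanagh, L. Balzano, S. Oymak, N. Ozay. Certainty equivalent quadratic control for Markov jump systems. arXiv:2105.12358.

[3] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.

[4] A. Zhang, M. Wang. Spectral state compression of Markov processes. IEEE Trans. Inform. Theory, 2020.

[5] O. Costa, M. Fragoso, R. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[6] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[7] I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.

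[8] V. de la Peña, T. L. Lai, Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

[9] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[10] T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.

[11] I. Ziemann. A short information-theoretic analysis of linear auto-regressive learning. arXiv:2409.06437.

[12] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields, 2016.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[14] S. Wang, H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.

[15] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

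[16] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[17] R. Newton, L. Balzano, P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515.

[18] S. Gaubert, Z. Qu. The contraction rate in Thompson metric of order-preserving flows on a cone: Application to generalized Riccati equations. arXiv:1206.0448.

[19] K. Krauth, S. Tu, B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. NeurIPS, 2019.

[20] H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. SIAM Rev., 1976.

[21] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[22] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. On adaptive linear-quadratic regulators. Automatica, 2020.

[23] B. Sayedana, M. Afshari, P. Caines, A. Mahajan. Relative almost sure regret bounds for certainty equivalence control of Markov jump systems. IEEE CDC, 2023.

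[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Preliminaries

**Lemma 1 (Second moments).** *Let $K$ have a certificate $U$ with $\|U\|\le b$. Let $\xi_{t+1}=L_{\omega_t}\xi_t+f_t$, where $\xi_t$ is determined by the history up to time $t$ and $\mathbb E|f_t|^2\le F$. Then*
$$\mathbb E|\xi_t|^2\le2b(1-1/b)^t\,\mathbb E|\xi_0|^2+8b^3F.$$

*Proof.* By (3.2), $I\preceq U_i\preceq bI$ and $L_i^\top\varphi_i(U)L_i\preceq r^2U_i$, where $r=\sqrt{1-1/b}\le1-1/(2b)$. Put $a_t=(\mathbb E\,\xi_t^\top U_{\omega_t}\xi_t)^{1/2}$. Minkowski's inequality and averaging over $\omega_{t+1}$ give $a_{t+1}\le ra_t+\sqrt{bF}$. Hence $a_t\le r^ta_0+2b\sqrt{bF}$, and squaring gives the claim. ∎

## Appendix B: Proofs of the Results on System Identification

In this appendix, $\lesssim$ hides absolute constants.

### B.1 The Least-Squares Error

**Lemma 2 (One integral).** *Let $(\mathcal H_t)_{t\ge0}$ be a filtration and let $d\ge2$. Suppose that:*

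- *$h_t\in\mathbb R^d$ is $\mathcal H_t$-measurable and, for $t\ge1$, is conditionally Gaussian with covariance $I_d$ given $\mathcal H_{t-1}$;*
- *$\zeta_t\in\mathbb R$ is $\mathcal H_{t+1}$-measurable and is conditionally $\mathcal N(0,1)$ given $\mathcal H_t$.*

*Fix a finite set $S$ of times with $m=|S\setminus\{0\}|\ge8d$. Put $V=\sum_{t\in S}h_th_t^\top$ and $g=\sum_{t\in S}\zeta_th_t$. Then $V$ is almost surely invertible, and*
$$\mathbb E\Big[(\det V)^{-1/2}\big(1+\tfrac14|V^{-1}g|^2\big)^{m/8}\Big]\le1.$$

*Proof.* If $Z\sim\mathcal N(\mu,a^2)$, then
$$\mathbb Ee^{-Z^2/2}=(1+a^2)^{-1/2}e^{-\mu^2/(2+2a^2)}\le(1+a^2)^{-1/2}.$$
For fixed $u\in\mathbb R^d$, successive conditioning therefore gives
$$\mathbb E\,e^{-u^\top Vu/2}\le(1+|u|^2)^{-m/2},\qquad\mathbb E\,e^{u^\top g-u^\top Vu/2}=1.$$
In the first bound, a factor with $t=0$ is bounded by $1$. The second uses the conditional law of $\zeta_t$. By Cauchy–Schwarz,
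$$\mathbb E\,e^{u^\top g/2-u^\top Vu/2}\le(1+|u|^2)^{-m/4}.$$
Multiply by $(1+|u|^2)^{m/8}$ and integrate. Tonelli's theorem and $m/8\ge d$ give
$$\mathbb E\int(1+|u|^2)^{m/8}e^{u^\top g/2-u^\top Vu/2}\frac{du}{(2\pi)^{d/2}}\le\int(1+|u|^2)^{-d}\frac{du}{(2\pi)^{d/2}}=\frac{\Gamma(d/2)}{2^{d/2}\,\Gamma(d)}\le1.$$

If $V$ is singular, the exponent is affine along its kernel and the integral on the left is infinite. So $V$ is almost surely invertible.

Put $\mu=V^{-1}g/2$. The exponent is at least $-(u-\mu)^\top V(u-\mu)/2$. The integral is therefore at least $(\det V)^{-1/2}$ times the mean of the convex function $(1+|u|^2)^{m/8}$ under $\mathcal N(\mu,V^{-1})$. By Jensen's inequality, that mean is at least $(1+|\mu|^2)^{m/8}$. ∎

### B.2 The Mode Sequence

**Lemma 3 (Visits and transitions).** *Let $T>2t_*$. Put $\bar m=\pi_{\min}T/32$, $m_i=|S_i\setminus\{0\}|$ and $e_i=\hat{\mathbf T}_{i,:}-\mathbf T_{i,:}$, with $e_i=0$ if $S_i$ is empty. For any initial mode and any $\lambda>0$,*
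$$\text{(a)}\quad\mathbb P(m_i<\bar m)\le e^{-\bar m/(2t_*)},\qquad\text{(b)}\quad\mathbb P(m_i\ge\bar m,\ |e_i|\ge\lambda)\le2e^{-\bar m\lambda^2/2}.$$

*Proof.* (a) The times $1,\dots,T-1$ contain at least $T/(4t_*)$ consecutive disjoint blocks of length $2t_*$. Let $Y_k\in[0,1]$ be the fraction of block $k$ spent in mode $i$.

Given the modes before the block, the chain is in mode $i$ with probability at least $\pi_{\min}/2$ at each of the block's last $t_*$ times. So the conditional mean of $Y_k$ is at least $\pi_{\min}/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E\,e^{-m_i/(2t_*)}\le\mathbb E\,e^{-\sum_kY_k}\le(1-\pi_{\min}/8)^{T/(4t_*)}\le e^{-\bar m/t_*}.$$
Markov's inequality gives (a).

(b) For $v\in\{\pm1\}^s$ we have $|S_i|\langle v,e_i\rangle=\sum_{t\in S_i}(v_{\omega_{t+1}}-(\mathbf Tv)_i)$. Hoeffding's lemma says that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$ when $|Y|\le1$. Applying it conditionally at each step gives
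$$\mathbb E\exp\big(|S_i|(\lambda\langle v,e_i\rangle-\lambda^2/2)\big)\le1.$$
Now average over uniform $v$. The function $y\mapsto\cosh\sqrt y$ is convex, so for every vector $a$,
$$\mathbb E_ve^{\langle v,a\rangle}=\mathbb E_v\cosh\langle v,a\rangle\ge\cosh|a|\ge e^{|a|}/2.$$
Thus $\mathbb E\exp(|S_i|(\lambda|e_i|-\lambda^2/2))\le2$, and Markov's inequality gives (b). ∎

### B.3 Proof of Theorem 1

Put $d=n+p$, $h_t=(x_t/\sigma_w,\ z_t/\sigma_z)$ and $V_i=\sum_{t\in S_i}h_th_t^\top$. When $V_i$ is invertible, the normal equations read
$$E_i:=\Big[\hat L_i-L_i\quad\frac{\sigma_z}{\sigma_w}(\hat B_i-B_i)\Big]=\Big(\sum_{t\in S_i}\frac{w_t}{\sigma_w}h_t^\top\Big)V_i^{-1}.$$
Choose a $1/2$-net $\mathcal V$ of the unit sphere in $\mathbb R^n$ with at most $5^n$ points. Then $\|E_i\|\le2\max_{v\in\mathcal V}|E_i^\top v|$ [24, Chapter 4].

For large $C_0$, condition (4.1) gives $T>2t_*$, $T\ge s$ and $\bar m\ge8d$. We discard three events.

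1. By Lemma 3 and (4.1), outside an event of probability at most $\delta/2$, every mode satisfies $m_i\ge\bar m$ and $|e_i|^2\le2\log(8s/\delta)/\bar m$. This is the claim about $\hat{\mathbf T}$.

2. By Markov's inequality, outside an event of probability at most $\delta/4$, we have $\sum_{t<T}|h_t|^2\le4T(M+p)/\delta$. Then $\det V_i\le(\operatorname{tr}V_i/d)^d\le(4MT/\delta)^d$ for all $i$.

3. Condition on a mode sequence with all $m_i\ge\bar m$. This fixes the sets $S_i$ and leaves the law of the noise unchanged. Apply Lemma 2 with $\mathcal H_t=\sigma(x_0,z_{0:t},w_{0:t-1})$ and $\zeta_t=v^\top w_t/\sigma_w$, so that $V_i^{-1}g=E_i^\top v$. By Markov's inequality and a union bound, outside an event of conditional probability at most $\delta/4$,
$$\big(1+\tfrac14|E_i^\top v|^2\big)^{m_i/8}\le\frac{4s\,5^n}{\delta}(\det V_i)^{1/2}\qquad\text{for all }i\text{ and all }v\in\mathcal V.$$

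On the remaining event, taking logarithms gives
$$\log\big(1+\tfrac14|E_i^\top v|^2\big)\le\frac8{\bar m}\Big(\log\frac{4s\,5^n}\delta+\frac d2\log\frac{4MT}\delta\Big)\lesssim\frac{d\ell}{\pi_{\min}T}.$$
For large $C_0$, the middle expression is at most $1$. Since $e^a-1\le2a$ on $[0,1]$, we obtain $\|E_i\|^2\lesssim d\ell/(\pi_{\min}T)$. The stated bounds follow from $\hat A_i-A_i=(\hat L_i-L_i)-(\hat B_i-B_i)K_i$. ∎

## Appendix C: MJS Regret Analysis

In this appendix, $\lesssim$ hides constants that depend only on $\beta$ and $\gamma$. Since $Q\preceq P^\star$, we have $\|G^\star\|\lesssim1$. Also $\|H\|\le2\beta^3$ and $\|K^\star\|\le\beta^4$.

### C.1 MJS-LQR Perturbation

**Lemma 4 (Order interval).** *There is $c>0$, depending only on $\beta$, with the following property. Suppose that $\hat{\mathbf T}$ is stochastic and*
$$\max\Big\{\|\hat A-A\|,\ \|\hat B-B\|,\ \max_i\|\hat{\mathbf T}_{i,:}-\mathbf T_{i,:}\|_1\Big\}\le\varepsilon\le c.$$
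*Then the estimated Riccati equations have a unique solution $\hat P\succeq0$, and its gain satisfies $\|\hat K-K^\star\|\lesssim\varepsilon$.*

*Proof.* Let $\hat G$ and $\hat{\mathcal R}$ be the maps of the estimated model. Put $D_i=\operatorname{diag}(Q_i,R_i)\succeq I/\beta$. For $a\ge0$,
$$\hat G(aX)=a\hat G(X)+(1-a)D.\tag{C.1}$$

*Existence.* Put $\eta=2\beta\|\hat G(P^\star)-G^\star\|$. Since $\|\hat\varphi_i(P^\star)-\varphi_i(P^\star)\|\le\beta\varepsilon$, we have $\eta\lesssim\varepsilon$ when $\varepsilon\le1$. Choose $c\le1$ so that $\eta\le1$. By (C.1),
$$\hat G\big((1\pm\eta)P^\star\big)-(1\pm\eta)G^\star=(1\pm\eta)\big(\hat G(P^\star)-G^\star\big)\mp\eta D.$$
The first term on the right has norm at most $\eta/\beta$, so the second determines the sign. Since $\hat G$ preserves order,
$$(1-\eta)P^\star\preceq X\preceq(1+\eta)P^\star\quad\Longrightarrow\quad(1-\eta)G^\star\preceq\hat G(X)\preceq(1+\eta)G^\star.\tag{C.2}$$
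Minimizing over $u$ shows that $\hat{\mathcal R}$ maps the interval on the left into itself. Its iterates from the lower endpoint therefore increase to a fixed point $\hat P$ in that interval.

*Uniqueness.* Any two solutions $X,Y\succeq0$ dominate $Q\succ0$, so there is a least $a$ with $X\preceq aY$. If $a>1$, then (C.1) gives $X\preceq\hat{\mathcal R}(aY)\preceq aY-(a-1)Q$, which contradicts minimality. So $X\preceq Y$, and symmetry gives $X=Y$.

*The gain.* By (C.2), the tuple $E=\hat G(\hat P)-G^\star$ satisfies $\|E\|\le\eta\|G^\star\|\lesssim\varepsilon$. Subtracting the first-order conditions of the two minimizations gives
$$\hat G_i(\hat P)^{uu}\,(\hat K_i-K_i^\star)=-(E_i^{ux}+E_i^{uu}K_i^\star).$$
Since $\hat G_i(\hat P)^{uu}\succeq I/\beta$, the claim follows. ∎

### C.2 Single Epoch Regret Analysis

Put $b=2\beta^2$. Call $K$ *admissible* if $K=K^{(0)}$ or $\|K-K^\star\|\le1/b$. In the second case, (3.4) with $u=K_ix$ gives
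$$L_i^\top\varphi_i(P^\star)L_i\preceq P_i^\star-Q_i+2\beta^3b^{-2}I\preceq P_i^\star-\frac{I}{2\beta},$$
so $2\beta P^\star$ is a certificate. Thus every admissible gain satisfies $\|K\|\lesssim1$ and has a certificate of norm at most $b$.

**Lemma 5 (One epoch).** *Start from a fixed pair $(x_0,\omega_0)$, and apply $u_t=K_{\omega_t}x_t+z_t$ with $K$ admissible and $\sigma_z\le\sigma_w$. Then, for all $t$ and $N$,*
$$\mathbb E|x_t|^2\lesssim(1-1/b)^t|x_0|^2+n\sigma_w^2,\tag{C.3}$$
$$\sum_{t<N}(\mathbb Ec_t^\circ-J^\star)\lesssim|x_0|^2+N\big(\nu\sigma_w^2\|K-K^\star\|^2+p\sigma_z^2\big)+nt_{\rm MC}\sigma_w^2.\tag{C.4}$$

*Proof.* Lemma 1 with $f_t=B_{\omega_t}z_t+w_t$ and $F=n(\beta^2+1)\sigma_w^2$ gives (C.3).

Put $\Delta=K-K^\star$, $W_t=x_t^\top P^\star_{\omega_t}x_t$ and $r_t=u_t-K^\star_{\omega_t}x_t=\Delta_{\omega_t}x_t+z_t$. Averaging over $w_t$ and $\omega_{t+1}$ and using (3.4), we get
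$$\mathbb E[c_t^\circ+W_{t+1}]=\mathbb E\big[W_t+r_t^\top H_{\omega_t}r_t+\sigma_w^2\operatorname{tr}P^\star_{\omega_{t+1}}\big].$$
The last term has mean at most $J^\star+n\beta\sigma_w^2\,\mathrm{tv}(t+1)$. Summing, and using $W_N\ge0$ and (3.3), gives
$$\sum_{t<N}(\mathbb Ec_t^\circ-J^\star)\lesssim|x_0|^2+\sum_{t<N}\mathbb E|r_t|^2+nt_{\rm MC}\sigma_w^2.$$
Since $\mathbb E|r_t|^2\le\|\Delta\|^2\,\mathbb E|x_t|^2+p\sigma_z^2$ and $\|\Delta\|\lesssim1$, inequality (C.3) yields (C.4) with $n$ in place of $\nu$.

To obtain $sp\kappa$ instead, drive the optimal trajectory $y_t$ with the same modes and the same $w_t$. Put $r_t'=\Delta_{\omega_t}y_t+z_t$. Then
$$\mathbb E|r'_t|^2\le\sum_i\mathbb E|\Delta_iy_t|^2+p\sigma_z^2\le sp\kappa\sigma_w^2\|\Delta\|^2+p\sigma_z^2=:F'.$$
The difference $\xi_t=x_t-y_t$ satisfies $\xi_{t+1}=L_{\omega_t}\xi_t+B_{\omega_t}r_t'$, and $r_t=\Delta_{\omega_t}\xi_t+r'_t$. Lemma 1 therefore gives $\sum_{t<N}\mathbb E|r_t|^2\lesssim|x_0|^2+NF'$. ∎

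### C.3 Joining the Epochs: Proof of Theorem 2

We choose the constant $C$ in (5.1) last, and no implied constant below depends on it. Put $\ell_q=\log(T_q/\delta)$ and $\delta_q=\delta/(4(q+1)^2)$, so that $\sum_q\delta_q\le\delta/2$.

The function $\log(N/\delta)/\sqrt N$ decreases for $N\ge e^2$. Hence (5.1) holds with every $T_q$ in place of $T_0$. In particular, each of $n$, $p$, $s$ and $t_{\rm MC}$ is at most $\sqrt{T_q}$.

**Step 1: Initial states.** Let $\mathcal G_q\in\mathcal F_{q-1}$ be the event that $K^{(0)},\dots,K^{(q)}$ are all admissible. Let $x^{(q)}$ be the initial state of epoch $q$, and put $X_q=|x^{(q)}|^2\mathbf 1_{\mathcal G_q}$.

Since $\mathcal G_{q+1}\subseteq\mathcal G_q$ and $T_q\ge C^2$, inequality (C.3) gives, for large $C$,
$$\mathbb EX_{q+1}\le\tfrac12\mathbb EX_q+\tfrac12\bar X$$
with a constant $\bar X\lesssim n\sigma_w^2$. As $X_0=0$, it follows that $\mathbb EX_q\le\bar X$ for all $q$. By Markov's inequality, with probability at least $1-\delta/2$,
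$$\sum_{q\ge0}\delta_qX_q\le\bar X.\tag{C.5}$$

**Step 2: Gains.** Condition on $\mathcal F_{q-1}$, on the event $\mathcal G_q\cap\{\delta_qX_q\le\bar X\}$. We apply Theorem 1 to epoch $q$ with failure probability $\delta_q$.

By (C.3) we may take $M\lesssim n/\delta_q$. Since $n\le T_q$ and $q+1\lesssim T_q$, both logarithms in (4.1) are $\lesssim\ell_q$. By (3.3) and (5.1), both $t_*$ and $(n+p)\ell_q/\pi_{\min}$ are at most $2\sqrt{T_q}/C$. So (4.1) holds for large $C$.

Recall that $\sigma_w^2/\sigma_{z,q}^2=\sqrt{T_q}$. Passing from squared Euclidean row errors to squared $\ell_1$ row errors costs a factor $s\le\sqrt{T_q}$. Thus, except with conditional probability at most $\delta_q$, the model error $\varepsilon$ of Lemma 4 satisfies
$$\varepsilon^2\lesssim\frac{(n+p)\ell_q}{\pi_{\min}\sqrt{T_q}}\le\frac1C.$$
For large $C$, Lemma 4 then shows that $K^{(q+1)}$ is well defined and admissible, with
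$$\|K^{(q+1)}-K^\star\|^2\lesssim\frac{(n+p)\ell_q}{\pi_{\min}\sqrt{T_q}}.\tag{C.6}$$

The exceptional events of Steps 1 and 2 have total probability at most $\delta$. Outside them, (C.5) gives $\delta_qX_q\le\bar X$ for every $q$. Induction from the sure event $\mathcal G_0$ then gives $\mathcal G_q$ and (C.6) for every $q$.

**Step 3: Summation.** Work on this event and fix $T>T_0$. Let $k\ge1$ be the epoch containing time $T-1$. Then $T_{k-1}\le T$, so $k+1\lesssim\log T$ and $\sum_{q<k}\sqrt{T_q}\lesssim\sqrt T$.

Insert (C.6) into (C.4), and use $T_q\lesssim T_{q-1}$, $t_{\rm MC}\le\sqrt{T_{q-1}}$ and $\nu\ge1$. The regret of epoch $q\ge1$, or of any initial part of it, is
$$\lesssim X_q+\sigma_w^2\,\frac{\nu(n+p)}{\pi_{\min}}\,\ell_{q-1}\sqrt{T_{q-1}}.$$
Summed over $1\le q\le k$, the second terms give the first term of (5.2). By (C.5),
$$\sum_{q\le k}X_q\le\frac{\bar X}{\delta_k}\lesssim\frac{n\sigma_w^2\log^2T}{\delta},$$
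which is the second term of (5.2). Finally, (C.4) with $K=K^{(0)}$ and $x_0=0$ bounds the regret of epoch $0$ by a constant multiple of $n\sigma_w^2T_0$. ∎
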